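\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Hysteretic Mass-spring-damper Networks:\\ Optimal Distributed Optimization Without Spectral Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated distributed algorithms need a number of communication rounds proportional to $\sqrt{\chi}$, where $\chi$ is the condition number of the graph Laplacian, but their parameters are tuned to $\chi$. We show that this tuning is unnecessary. We add to each edge of a mass-spring-damper network a friction element whose threshold is one third of the spring force. The resulting iteration is local and time-invariant, and its weights depend only on the degrees of adjacent nodes. On every connected graph, its implicit version minimizes strongly convex costs of condition number $\kappa$ in $\mathcal{O}(\sqrt{\kappa\chi}\ln(1/\epsilon))$ rounds, and Lipschitz convex costs in $\mathcal{O}(\sqrt{\chi}/\epsilon)$ rounds. Both bounds are optimal, and the algorithm knows neither $\chi$ nor any smoothness or Lipschitz constant. An explicit version uses one subgradient and one Bregman projection per round. The analysis covers non-Euclidean spaces such as the probability simplex. Nonlinearity is essential: no untuned linear protocol, even a time-varying one, has this guarantee for averaging on cycles.
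\end{abstract}

\section{Introduction}

In distributed optimization, the nodes of a graph minimize the sum of their private costs by exchanging messages with their neighbors. The effect of the graph is usually measured by the condition number $\chi$ of its weighted Laplacian. Diffusive protocols need a number of rounds proportional to $\chi$. Momentum reduces this to $\sqrt{\chi}$, both for averaging \cite{mgs,ocr,rt} and for smooth and non-smooth optimization \cite{scaman17,scaman18,llz,ksr}. There are matching lower bounds \cite{scaman17,scaman18}.

Yu, A\c{c}\i kme\c{s}e and Mesbahi \cite{yam}, building on \cite{we}, derived distributed algorithms from a mechanical model. Nodes are masses whose kinetic energy is given by a mirror map, and edges are linear springs and viscous dampers. Their implicit algorithm has an $\mathcal{O}(1/K)$ bound for averaged iterates in non-Euclidean spaces. A physical network of this kind needs no global information, and it carries waves, which travel on the time scale $\sqrt{\chi}$. One might therefore hope that it accelerates by itself.

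It does not. A mode with Laplacian eigenvalue $\lambda$ oscillates at frequency of order $\sqrt{\lambda}$, but viscous dampers drain it only at rate of order $\lambda$. The right damping operator is the square root of the Laplacian \cite{cr}, which is not local. Accelerated algorithms replace it by a friction coefficient computed from the spectral gap, a quantity that no node can see. The known ways around this have costs. The gap can be estimated in a separate phase \cite{ocr}, or replaced by a bound on the number of nodes \cite{olshevsky}. Momentum schedules that ignore the gap give polynomial rates \cite{bbg}, and cycling through guesses for it costs a logarithmic factor and needs a common round counter. Finite-time averaging \cite{sh} needs memory that grows with the graph. Adaptive restarts \cite{oc,rd,acdlr} test network-wide sums. The parameter-free decentralized method of \cite{ksg} is not accelerated. This leaves a basic question: \emph{can one fixed local law attain the optimal accelerated rate on every graph?}

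We answer this question affirmatively. Each edge receives a second spring in series with a slider, which slips when its load exceeds one third of the force in the main spring. Such an element dissipates a fixed fraction of the stored energy in each oscillation, whatever the frequency. In the algorithm it amounts to one clipping operation per edge and coordinate. The proof does not decompose the motion into modes. It shows directly that if little energy is dissipated over a long enough window, then the network holds little energy.

Our contributions are as follows. 1) We give an explicit and an implicit time-invariant algorithm, with last-iterate bounds for any strongly convex mirror map (Theorems~\ref{thm:ex} and~\ref{thm:im}). 2) The implicit algorithm matches the lower bounds of \cite{scaman17,scaman18} on communication rounds (Corollaries~\ref{cor:euclid} and~\ref{cor:lip}). To our knowledge it is the first to do so with no spectral information, no bound on the network size and no network-wide aggregation. 3) It averages in linear time on every graph, as in \cite{olshevsky} but without knowing the number of nodes, and it tracks moving averages with gain $\mathcal{O}(\sqrt{\chi})$ (Corollary~\ref{cor:track}). 4) No untuned linear protocol attains the same rate (Theorem~\ref{thm:linear}).

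Several ingredients are borrowed. The linear part of the iteration and its energy estimate follow \cite{yam}. Treating the cost as kinetic energy, so that gradients sum to zero, is the idea of \cite{lt}. The slider is a finite-stiffness form of Reid's hysteretic damper from structural mechanics \cite{reid,cv}. The explicit cost model is an aggregate cut as in \cite{kiwiel}. Dry friction with a fixed threshold \cite{aa} and coordinate-wise masking of momentum \cite{cautious} are related devices in centralized optimization. We know of no accelerated rate for them without tuning.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:method} presents the network and proves its rates. Section~\ref{sec:examples} treats averaging and the simplex, and compares with linear protocols. Section~\ref{sec:conclusion} discusses limitations.

\section{Notation and Preliminaries}\label{sec:prelim}

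We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}_2$ for the Euclidean inner product and norm. We also fix a norm $\norm{\cdot}\ge\norm{\cdot}_2$ on $\RR^n$, with dual norm $\norm{\cdot}_*$. For vectors $t$ and $b\ge0$, the vector $\clip(t,b)$ has entries $\max\{-b[j],\min\{t[j],b[j]\}\}$. Absolute values and logarithms of vectors are taken entrywise. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Graph theory}

Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a connected undirected graph with $N\ge2$ nodes and incidence matrix $E(\mathcal{G})$. For positive edge weights $s$, put
\[
E_s=(E(\mathcal{G})\diag(\sqrt{s}))\otimes I_n .
\]
Let $\lambda$ and $\lambda_{\max}$ be the smallest positive and the largest eigenvalue of $E_sE_s^\top$, and let $\chi=\lambda_{\max}/\lambda$. If $y=(y_i)_{i\in\mathcal{V}}$ has mean $y_{\rm av}\in\RR^n$, then
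\begin{equation}\label{eq:poincare}
\norm{y-\mathbf{1}\otimes y_{\rm av}}_2\le\norm{E_s^\top y}_2/\sqrt{\lambda}.
\end{equation}
Our default is the Metropolis choice
\begin{equation}\label{eq:metropolis}
s_{\{ij\}}=\frac{1}{8\max\{\deg i,\deg j\}}.
\end{equation}
The diagonal entries of $E_sE_s^\top$ are then at most $1/8$, with equality at a node of maximum degree. Hence $1/8\le\lambda_{\max}\le1/4$, and $4\chi\le1/\lambda\le8\chi$.

These weights also satisfy the standard bound $\lambda\ge1/(48N^2)$; compare \cite{olshevsky}. Indeed, a unit vector in $\RR^N$ with mean zero has two entries that differ by at least $N^{-1/2}$. The degrees along a shortest path between these nodes sum to at most $3N$, so the reciprocal weights sum to at most $48N$. The Cauchy--Schwarz inequality gives the claim.

\subsection{Convex analysis}

A closed function $q$ that is $1$-strongly convex for $\norm{\cdot}$ on a closed convex set has a unique minimizer $x$ there, and
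\begin{equation}\label{eq:sc}
q(y)\ge q(x)+\tfrac12\norm{y-x}^2
\end{equation}
for all $y$ in the set. Following \cite{lan}, we treat smooth and non-smooth functions together. A convex $f:\RR^n\to\RR$ is \emph{$(L,M)$-regular} if
\[
f(x+d)\le f(x)+\ip{g}{d}+\tfrac L2\norm{d}^2+M\norm{d}\qquad\text{for all }x,d\in\RR^n,\ g\in\partial f(x).
\]
An $L$-smooth function is $(L,0)$-regular, and a $G$-Lipschitz function is $(0,2G)$-regular.

Let $m\le f$ be affine and let $\delta=f(x)-m(x)$. Then $\ip{\nabla m-g}{d}\le\delta+\frac L2\norm{d}^2+M\norm{d}$ for all $d$. Optimizing over $d$ gives
\begin{equation}\label{eq:slope}
\norm{g-\nabla m}_*\le M+\sqrt{2L\delta}\qquad\text{for all }g\in\partial f(x).
\end{equation}

\section{Hysteretic network dynamics for distributed optimization}\label{sec:method}

This section defines the iteration \eqref{eq:H} and its two versions \eqref{eq:ex} and \eqref{eq:im}. Three lemmas common to both lead to Theorems~\ref{thm:ex} and~\ref{thm:im}.

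The problem is
\begin{equation}\label{eq:P}\tag{P}
\begin{array}{ll}
\underset{x}{\text{minimize}} & h(x)=f(x)+\psi(x)=\sum_{i\in\mathcal{V}}\big(f_i(x_i)+\psi_0(x_i)\big)\\[2pt]
\text{subject to} & E_s^\top x=0,\quad x\in\mathcal{X}=\mathcal{X}_0^N ,
\end{array}
\end{equation}
where only node $i$ knows $f_i$. Node $i$ is a mass with velocity $x_i$ and momentum $p_i$. It keeps a convex model $m_i^k\le f_i$ of its cost, and we write $m^k(x)=\sum_im_i^k(x_i)$. Each edge has a relative velocity $z$, a spring force $u$ and a slider force $r$. The network evolves by
\begin{equation}\label{eq:H}\tag{HMSD}
\begin{aligned}
p^{k+1}&=p^k-E_s\,(2z^k+u^k+r^k),\\
x^{k+1}&=\argmin_{x\in\mathcal{X}}\ m^{k+1}(x)+\psi(x)-\ip{p^{k+1}}{x},\\
z^{k+1}&=E_s^\top x^{k+1},\\
u^{k+1}&=u^k+z^{k+1},\\
r^{k+1}&=\clip\big(r^k+z^{k+1},\ \tfrac13|u^{k+1}|\big).
\end{aligned}
\end{equation}
The three forces in the first line come from the viscous damper, the spring and the slider. We start from $u^0=r^0=0$ and any $p^0$ in
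\[
\mathcal{P}=\Big\{p:\ \sum_{i\in\mathcal{V}}p_i=0\Big\},
\]
for example $p^0=0$. The second and third lines define $x^0$ and $z^0$. Every $p^k$ lies in $\mathcal{P}$. In each round a node sends only $x_i$ to its neighbors, and both endpoints of an edge keep copies of its variables.

The explicit version starts from a tangent $m_i^0$ of $f_i$ and keeps the model affine. With $g_i^k\in\partial f_i(x_i^k)$ and $\delta_i^k=f_i(x_i^k)-m_i^k(x_i^k)$, it sets
\begin{equation}\label{eq:ex}\tag{HMSD-ex}
\begin{aligned}
\gamma_i^k&=\min\Big\{1,\ \frac{\delta_i^k}{2\norm{g_i^k-\nabla m_i^k}_*^2}\Big\},\\
m_i^{k+1}&=(1-\gamma_i^k)\,m_i^k+\gamma_i^k\big(f_i(x_i^k)+\ip{g_i^k}{\cdot-x_i^k}\big),
\end{aligned}
\end{equation}
with $\gamma_i^k=1$ if the denominator vanishes. A round costs one function value, one subgradient and one Bregman projection. The implicit version uses the cost itself:
\begin{equation}\label{eq:im}\tag{HMSD-im}
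m_i^k=f_i\quad\text{for all }k.
\end{equation}
Its subproblem has the same form as that of the implicit algorithm in \cite{yam}. In this case we put $\delta_i^k=\gamma_i^k=0$.

\begin{assumption}\label{asp}
\begin{enumerate}
\item $\mathcal{G}$ is connected and $\lambda_{\max}\le1/4$, as is the case for \eqref{eq:metropolis}.
\item $\mathcal{X}_0\subseteq\RR^n$ is nonempty, closed and convex. The function $\psi_0:\mathcal{X}_0\to\RR$ is closed and $1$-strongly convex for $\norm{\cdot}$.
\item Each $f_i$ is closed, convex and finite on $\mathcal{X}_0$. For \eqref{eq:ex}, it is convex and finite on $\RR^n$.
\end{enumerate}
\end{assumption}

\begin{remark}
Two standard cases are $\psi_0=\frac12\norm{\cdot}_2^2$, and the negative entropy on the simplex with $\norm{\cdot}=\norm{\cdot}_1$. Costs that are $\mu$-strongly convex relative to $\psi_0$ take the form \eqref{eq:P} after division by $\mu$. Costs that are merely convex are treated in Corollary~\ref{cor:lip}. In \cite{yam} the cost acts as an external force, so the springs are loaded at the optimum. Here it is part of the kinetic energy. The springs are then slack at the optimum, and the slider thresholds shrink with the error.
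\end{remark}

Let $x^\star$ be the solution of \eqref{eq:P} and $h^\star=h(x^\star)$. The local terms of $h$ have the common domain $\mathcal{X}_0$, so \cite[Thm.~23.8]{rock} gives $p^\star\in\mathcal{P}$ with
\begin{equation}\label{eq:kkt}
h(x)\ge h^\star+\ip{p^\star}{x}\qquad\text{for all }x\in\mathcal{X}.
\end{equation}
Here and below we use that $\ip{p}{x^\star}=0$ for $p\in\mathcal{P}$. Put $q^k(x)=m^k(x)+\psi(x)-\ip{p^k}{x}$ and $\delta^k=\sum_i\delta_i^k$. The kinetic and total energies are
\[
\Phi^k=h^\star-q^k(x^k),\qquad V^k=\Phi^k+\tfrac12\norm{u^k}_2^2+\tfrac12\norm{r^k}_2^2 .
\]
Since $q^k(x^\star)\le h^\star$, inequality \eqref{eq:sc} shows that the energy bounds the error of the current iterate:
\begin{equation}\label{eq:error}
\tfrac12\sum_{i\in\mathcal{V}}\norm{x_i^k-x_i^\star}^2\le q^k(x^\star)-q^k(x^k)\le\Phi^k\le V^k .
\end{equation}
By \eqref{eq:kkt} we also have
\begin{equation}\label{eq:upper}
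\Phi^k=\ip{p^k}{x^k}+\delta^k-\big(h(x^k)-h^\star\big)\le\ip{p^k-p^\star}{x^k}+\delta^k .
\end{equation}

The rates depend on the size of the sublevel sets of the dual function
\[
\Phi(p)=h^\star+\max_{x\in\mathcal{X}}\big(\ip{p}{x}-h(x)\big).
\]
Note that $\Phi(p^k)\le\Phi^k$, because $m^k\le f$. Let $\mathcal{L}$ be the linear span of $\mathcal{X}-\mathcal{X}$, and let $\Pi$ be the orthogonal projection onto $\mathcal{L}$. For $p\in\mathcal{P}$ and $v>0$ define
\begin{align*}
\norm{p}_\dagger&=\sup\{\ip{p}{y}:\ y\in\mathcal{L},\ \norm{E_s^\top y}_2\le1\},\\
R(v)&=\sup\{\norm{p-p^\star}_\dagger:\ p\in\mathcal{P},\ \Phi(p)\le v\}.
\end{align*}
By \eqref{eq:poincare},
\begin{equation}\label{eq:dagger}
\norm{p}_\dagger\le\norm{\Pi p}_2/\sqrt{\lambda},\qquad |\ip{p}{y}|\le\norm{p}_\dagger\norm{E_s^\top y}_2\quad\text{for }y\in\mathcal{L}.
\end{equation}
The radius $R(v)$ is always finite. To see this, take a consensus point in the relative interior of $\mathcal{X}$. There are $\varrho>0$ and $H$ such that $h\le H$ on the relative ball of radius $\varrho$ around it. Then $\Phi(p)\ge h^\star-H+\varrho\norm{\Pi p}_2$ on $\mathcal{P}$. The algorithms never use $R$.

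We first account for the dissipated energy.

\begin{lemma}\label{lem:energy}
Under Assumption~\ref{asp}, both versions satisfy
\[
V^{k+1}\le V^k-\norm{z^k}_2^2-\sigma^k-\sum_{i\in\mathcal{V}}\beta_i^k ,
\]
where $\sigma^k=\frac12\norm{r^k+z^{k+1}}_2^2-\frac12\norm{r^{k+1}}_2^2\ge0$ and $\beta_i^k=\frac12\gamma_i^k\delta_i^k\ge0$.
\end{lemma}

\begin{proof}
Let $d_i=x_i^{k+1}-x_i^k$ and $Q=\sum_i\norm{d_i}^2$. Applying \eqref{eq:sc} to $q^k$ gives
\begin{align*}
\Phi^{k+1}-\Phi^k&\le q^k(x^{k+1})-q^{k+1}(x^{k+1})-\tfrac12Q\\
&=(m^k-m^{k+1})(x^{k+1})-\ip{2z^k+u^k+r^k}{z^{k+1}}-\tfrac12Q .
\end{align*}
The elastic energy $\frac12\norm{u}_2^2+\frac12\norm{r}_2^2$ changes by $\ip{u^k+r^k}{z^{k+1}}+\norm{z^{k+1}}_2^2-\sigma^k$. Adding the two changes yields
\[
V^{k+1}-V^k\le(m^k-m^{k+1})(x^{k+1})+\norm{z^{k+1}-z^k}_2^2-\norm{z^k}_2^2-\sigma^k-\tfrac12Q .
\]
We have $\norm{z^{k+1}-z^k}_2^2\le\frac14Q$, since $\lambda_{\max}\le1/4$. This settles the implicit version. In the explicit version,
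\begin{align*}
(m_i^k-m_i^{k+1})(x_i^{k+1})&=-\gamma_i^k\delta_i^k-\gamma_i^k\ip{g_i^k-\nabla m_i^k}{d_i}\\
&\le-\gamma_i^k\delta_i^k+(\gamma_i^k)^2\norm{g_i^k-\nabla m_i^k}_*^2+\tfrac14\norm{d_i}^2
\le-\beta_i^k+\tfrac14\norm{d_i}^2 .
\end{align*}
Summing over $i$ completes the proof.
\end{proof}

The next lemma is the reason for the slider. It says that, unless energy is dissipated, the elastic force stays aligned with the spring extension at every other time. The bound does not depend on the length of the window.

\begin{lemma}\label{lem:slider}
Let $k\ge0$, $T\ge1$ and $S=\sum_{j=k}^{k+T-1}\sigma^j$. For all $l,j\in\{k,\dots,k+T\}$,
\[
\norm{u^l}_2^2\le3\ip{u^l}{u^j+r^j}+48S .
\]
\end{lemma}

\begin{proof}
Every term is a sum over scalar coordinates, so we may treat $u$, $r$ and $z$ as scalars. Put $a=u-r$ and $F=u+r$. Since $|r|\le|u|/3$ at all times, the numbers $u$, $a$ and $F$ have the same sign, and
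\begin{equation}\label{eq:compare}
\tfrac34|a|\le|u|\le\tfrac32|a|,\qquad\tfrac12|a|\le|F|\le2|a| .
\end{equation}

Consider the step from $j$ to $j+1$, and let $\Delta=a^{j+1}-a^j=(r^j+z^{j+1})-r^{j+1}$. Suppose $\Delta\ne0$. Then the clip is active, so $|r^{j+1}|=|u^{j+1}|/3\ge|a^{j+1}|/4$ and $|r^j+z^{j+1}|=|r^{j+1}|+|\Delta|$. Therefore
\[
\sigma^j=\tfrac12|\Delta|\big(2|r^{j+1}|+|\Delta|\big)\ge\tfrac18|\Delta|\big(2|a^{j+1}|+|\Delta|\big)\ge\tfrac18|\Delta|\big(|a^{j+1}|+|a^j|\big).
\]
So the signed square $a|a|$ changes by at most $8\sigma^j$ in this step. The same holds trivially when $\Delta=0$. Summing over steps, we obtain for all $l,j$ in the window
\begin{equation}\label{eq:tv}
\big|\,a^l|a^l|-a^j|a^j|\,\big|\le8S .
\end{equation}

If $a^la^j\ge0$, then \eqref{eq:compare} and \eqref{eq:tv} give
\[
(u^l)^2-3u^lF^j\le\tfrac32|u^l|\big(|a^l|-|a^j|\big)\le\tfrac94\big|(a^l)^2-(a^j)^2\big|\le18S .
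\]
If $a^la^j<0$, then \eqref{eq:tv} reads $(a^l)^2+(a^j)^2\le8S$, and
\[
(u^l)^2-3u^lF^j\le\tfrac94(a^l)^2+9|a^la^j|\le6\big((a^l)^2+(a^j)^2\big)\le48S .\qedhere
\]
\end{proof}

A force that stays aligned moves the momenta at a steady rate. This cannot last, because they are confined to a sublevel set. Hence the springs are nearly slack, and a summation by parts shows that the kinetic energy is small as well.

\begin{lemma}\label{lem:window}
Let Assumption~\ref{asp} hold, and let $k\ge0$ and $T\ge1$. Suppose that $\norm{p^k-p^\star}_\dagger$ and $\norm{p^{k+T}-p^\star}_\dagger$ are at most $\bar R$. Put $D=\sum_{j=k}^{k+T-1}(\norm{z^j}_2^2+\sigma^j)$. Then
\[
\frac1T\sum_{j=k+1}^{k+T}V^j\le210\,D+162\,\frac{\bar R^2}{T^2}+\frac1T\sum_{j=k+1}^{k+T}\delta^j .
\]
\end{lemma}

\begin{proof}
Write $D=W+S$, where $W=\sum_{j=k}^{k+T-1}\norm{z^j}_2^2$. Define the positions $y^j=\sum_{t=1}^j(x^t-x^\star)\in\mathcal{L}$, so that $u^j=E_s^\top y^j$.

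\emph{Elastic energy.} Fix $l\in\{k,\dots,k+T\}$. The momentum update and \eqref{eq:dagger} give
\begin{equation}\label{eq:impulse}
\sum_{j=k}^{k+T-1}\ip{u^l}{2z^j+u^j+r^j}=\ip{y^l}{p^k-p^{k+T}}\le2\bar R\,\norm{u^l}_2 .
\end{equation}
Also $\frac1T\sum_{j=k}^{k+T-1}\norm{z^j}_2\le\sqrt W$. Averaging Lemma~\ref{lem:slider} over $j=k,\dots,k+T-1$, we get
\[
\norm{u^l}_2^2\le6\norm{u^l}_2\Big(\frac{\bar R}{T}+\sqrt W\Big)+48S
\le\tfrac12\norm{u^l}_2^2+36\frac{\bar R^2}{T^2}+36W+48S .
\]
Thus $U=\max_{k\le l\le k+T}\norm{u^l}_2$ satisfies
\begin{equation}\label{eq:U}
U^2\le72\,\bar R^2/T^2+96D .
\end{equation}

\emph{Kinetic energy.} For any $\bar p\in\mathcal{P}$ we have $\ip{p^j-\bar p}{x^j}=\ip{p^j-\bar p}{y^j-y^{j-1}}$. Summation by parts and the momentum update give
\begin{equation}\label{eq:virial}
\sum_{j=k+1}^{k+T}\ip{p^j-\bar p}{x^j}
=\ip{p^{k+T}-\bar p}{y^{k+T}}-\ip{p^k-\bar p}{y^k}+\sum_{j=k}^{k+T-1}\ip{2z^j+u^j+r^j}{u^j}.
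\end{equation}
For $\bar p=p^\star$, the right side is at most $2\bar RU+T(2U\sqrt W+\frac43U^2)$. The elastic energy is at most $\frac59U^2$ throughout the window. By \eqref{eq:upper},
\[
\frac1T\sum_{j=k+1}^{k+T}(V^j-\delta^j)\le\tfrac{17}{9}U^2+\frac{2\bar RU}{T}+2U\sqrt W\le2U^2+18\frac{\bar R^2}{T^2}+18W .
\]
Substituting \eqref{eq:U} proves the lemma.
\end{proof}

We can now bound the time that each version needs to halve its energy.

\begin{theorem}\label{thm:ex}
Let Assumption~\ref{asp} hold, and let every $f_i$ be $(L,M)$-regular. Along \eqref{eq:ex}, if $v>0$ and $V^k\le2v$, then $V^{k+K}\le v$ for all
\[
K\ge C\Big(1+L+\frac{NM^2}{v}+\frac{R(2v)}{\sqrt v}\Big).
\]
\end{theorem}

\begin{proof}
We first bound the model errors, omitting the indices of the node and the round. If $\gamma=1$, then $\delta=2\beta$. Otherwise \eqref{eq:slope} gives $\delta^2=4\beta\norm{g-\nabla m}_*^2\le8M^2\beta+16L\beta\delta$. In both cases, for any $T\ge2+16L$,
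\begin{equation}\label{eq:delta}
\delta\le(2+16L)\beta+\sqrt{8M^2\beta}\le2T\beta+2M^2/T .
\end{equation}

Let $T$ be the least integer that is at least $\max\{2+16L,\ 8NM^2/v,\ 26R(2v)/\sqrt v\}$. For every $j\ge k$, Lemma~\ref{lem:energy} gives $\Phi(p^j)\le V^j\le2v$. So Lemma~\ref{lem:window} applies to the window starting at $j$, with $\bar R=R(2v)$. By \eqref{eq:delta} and Lemma~\ref{lem:energy},
\[
V^{j+T+1}\le210D+2\sum_{t=j+1}^{j+T}\sum_{i\in\mathcal{V}}\beta_i^t+\frac{162\bar R^2}{T^2}+\frac{2NM^2}{T}
\le210\,(V^j-V^{j+T+1})+\frac v2 .
\]
Hence any block of $T+1$ rounds that ends with energy above $v$ lowers the energy by more than $v/420$. Since $V^k\le2v$, this cannot happen in $420$ consecutive blocks. Therefore $V^{k+420(T+1)}\le v$, and the energy does not increase afterwards.
\end{proof}

The terms $L$ and $NM^2/v$ come only from the affine model, and they do not involve $\lambda$. The implicit version removes them.

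\begin{theorem}\label{thm:im}
Let Assumption~\ref{asp} hold. Along \eqref{eq:im}, if $v>0$ and $V^k\le2v$, then $V^{k+K}\le v$ for all
\[
K\ge420\Big(1+\frac{18R(2v)}{\sqrt v}\Big).
\]
Consequently, if $R(v)\le A\sqrt v+B$ for $0<v\le2V^0$ and $0<\epsilon<V^0$, then $V^K\le\epsilon$ for all
\begin{equation}\label{eq:rounds}
K\ge C\Big((1+A)\ln\frac{2V^0}{\epsilon}+\frac{B}{\sqrt\epsilon}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $T=1+\lfloor18R(2v)/\sqrt v\rfloor$. Since $\delta^j=0$, Lemmas~\ref{lem:energy} and~\ref{lem:window} give
\[
V^{j+T}\le210\,(V^j-V^{j+T})+v/2\qquad\text{for all }j\ge k.
\]
As before, $V^{k+420T}\le v$. For \eqref{eq:rounds}, sum the halving times over the levels $v=2^t\epsilon$ with $0\le t<\lceil\log_2(V^0/\epsilon)\rceil$. At each level, $R(2v)/\sqrt v\le\sqrt2A+2^{-t/2}B/\sqrt\epsilon$.
\end{proof}

\begin{remark}\label{rem:sum}
The same summation, applied to Theorem~\ref{thm:ex}, shows that \eqref{eq:ex} needs at most
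\[
C\big(L\ln(2V^0/\epsilon)+NM^2/\epsilon\big)
\]
rounds in addition to \eqref{eq:rounds}. One can always take $A=0$ and $B=R(2V^0)$. So under Assumption~\ref{asp} alone, the squared error of the last iterate of \eqref{eq:im} is $\mathcal{O}(1/K^2)$. The bound of \cite{yam} for strongly convex costs is $\mathcal{O}(1/K)$, for averaged iterates.
\end{remark}

For the standard problem classes the radius can be estimated explicitly.

\begin{corollary}\label{cor:euclid}
Let Assumption~\ref{asp} hold with $\mathcal{X}_0=\RR^n$, $\norm{\cdot}=\norm{\cdot}_2$ and $\psi_0=\frac12\norm{\cdot}_2^2$. Let every $f_i$ be $(L,M)$-regular. Put $\kappa=1+L$ and $\ell=\ln(2+4V^0/(N\epsilon))$. Then $\frac1N\norm{x^K-x^\star}_2^2\le\epsilon$ whenever
\begin{align*}
K&\ge C\Big(\sqrt{\frac{\kappa}{\lambda}}\,\ell+\frac{M}{\sqrt{\lambda\epsilon}}\Big)&&\text{for \eqref{eq:im}},\\
K&\ge C\Big(\Big(\kappa+\sqrt{\frac{\kappa}{\lambda}}\Big)\ell+\frac{M}{\sqrt{\lambda\epsilon}}+\frac{M^2}{\epsilon}\Big)&&\text{for \eqref{eq:ex}}.
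\end{align*}
\end{corollary}

\begin{proof}
Take $p\in\mathcal{P}$, and let $x$ attain the maximum defining $\Phi(p)$. Then $p=x+g$ and $p^\star=x^\star+g^\star$, with $g\in\partial f(x)$ and $g^\star\in\partial f(x^\star)$. Put $\zeta_i=f_i(x_i^\star)-f_i(x_i)-\ip{g_i}{x_i^\star-x_i}\ge0$. We have
\[
\Phi(p)=h(x^\star)-h(x)-\ip{p}{x^\star-x}=\tfrac12\norm{x-x^\star}_2^2+\sum_i\zeta_i .
\]
Apply \eqref{eq:slope} at $x_i^\star$ to the tangent of $f_i$ at $x_i$. This gives
\begin{equation}\label{eq:gdiff}
\norm{g-g^\star}_2\le M\sqrt N+\Big(2L\sum_i\zeta_i\Big)^{1/2}.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:dagger},
\begin{equation}\label{eq:Reuclid}
R(v)\le\big(\sqrt{2\kappa v}+M\sqrt N\big)/\sqrt\lambda .
\end{equation}
Now use \eqref{eq:error}, \eqref{eq:rounds} and Remark~\ref{rem:sum} with target energy $N\epsilon/2$.
\end{proof}

Without strong convexity, we scale the costs according to the desired accuracy and read off a local time average.

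\begin{corollary}\label{cor:lip}
Let $\phi_i:\RR^n\to\RR$ be convex and $G$-Lipschitz for $\norm{\cdot}_2$. Suppose that $\phi=\frac1N\sum_i\phi_i$ has a minimizer of norm at most $\rho$, and let $0<\epsilon\le G\rho$. In the setting of Corollary~\ref{cor:euclid}, take $f_i=(\rho^2/\epsilon)\phi_i$ and $p^0=0$. For \eqref{eq:ex}, let $m_i^0$ be tangent at $0$. Then $\bar x=\frac1K\sum_{j=K+1}^{2K}x^j$ satisfies
\[
\frac1N\sum_{i\in\mathcal{V}}\phi(\bar x_i)-\min\phi\le\epsilon
\]
whenever $K\ge C\frac{G\rho}{\epsilon\sqrt\lambda}$ for \eqref{eq:im}, and whenever $K\ge C\big(\frac{G\rho}{\epsilon\sqrt\lambda}+\frac{G^2\rho^2}{\epsilon^2}\big)$ for \eqref{eq:ex}.
\end{corollary}

\begin{proof}
Each $f_i$ is Lipschitz with constant $\Lambda=G\rho^2/\epsilon$, so we take $L=0$ and $M=2\Lambda$. From $h^\star\le f(0)$ and $\min q^0\ge f(0)-N\Lambda^2/2$ we get $V^0\le N\Lambda^2/2$. By \eqref{eq:Reuclid}, $R(v)\le R_0:=4\Lambda\sqrt{N/\lambda}$ for $v\le2V^0$.

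Put $\omega=R_0^2/K^2$ in the implicit case and $\omega=R_0^2/K^2+N\Lambda^2/K$ in the explicit case. Since $\ln(2V^0/v)\le R_0/\sqrt v$, Theorem~\ref{thm:im} and Remark~\ref{rem:sum} give $V^K\le C\omega$. By Lemma~\ref{lem:energy}, the norms of $u^j$, $r^j$ and $z^j$ are at most $C\sqrt\omega$ for $j\ge K$.

By \eqref{eq:upper}, $h(x^j)-h^\star\le\ip{p^j}{x^j}+\delta^j$. Average this over $K<j\le2K$. For the first term use \eqref{eq:virial} with $\bar p=p^0=0$, noting that $\norm{p^j}_\dagger\le2R_0$. For the second, which is present only in the explicit case, use \eqref{eq:delta} with $T=K\ge2$. Convexity then gives
\[
f(\bar x)\le h(\bar x)\le h^\star+C\omega .
\]
Moreover $\norm{E_s^\top\bar x}_2=\norm{u^{2K}-u^K}_2/K\le C\sqrt\omega/K$. By \eqref{eq:poincare},
\[
\Lambda\sum_i\norm{\bar x_i-\bar x_{\rm av}}_2\le CR_0\sqrt\omega/K\le C\omega .
\]
Finally, $h^\star\le N(\rho^2/\epsilon)\min\phi+N\rho^2/2$. Combining these bounds with the Lipschitz property,
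\[
\frac{\rho^2}{\epsilon}\sum_i\phi(\bar x_i)\le f(\bar x)+2\Lambda\sum_i\norm{\bar x_i-\bar x_{\rm av}}_2
\le\frac{N\rho^2}{\epsilon}\min\phi+\frac{N\rho^2}{2}+C\omega .
\]
The stated conditions on $K$ make the last term at most $N\rho^2/2$.
\end{proof}

\begin{remark}
With the weights \eqref{eq:metropolis}, $1/\lambda$ is of order $\chi$. Corollary~\ref{cor:euclid} with $M=0$ then matches the lower bound $\Omega(\sqrt{\kappa\chi}\ln(1/\epsilon))$ of \cite{scaman17}. Corollary~\ref{cor:lip} matches the lower bound $\Omega(\sqrt\chi\,G\rho/\epsilon)$ of \cite{scaman18}, and the extra term for \eqref{eq:ex} is the subgradient complexity of the centralized problem. These lower bounds concern black-box methods, in the worst case over networks with given $\chi$, and they apply even when every parameter is known. A closed convex constraint can be included in Corollary~\ref{cor:lip} by adding $G$ times its distance function to each $\phi_i$ and projecting the output.
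\end{remark}

\section{Examples}\label{sec:examples}

We now apply the results to two basic tasks and compare with linear protocols. All comparisons are analytical.

\subsection{Averaging and tracking}

Suppose node $i$ observes $b_i^k\in\RR^n$ in round $k$. With $\mathcal{X}_0=\RR^n$, $\psi_0=\frac12\norm{\cdot}_2^2$ and cost $-\ip{b_i^k}{\cdot}$, the implicit update is $x^k=p^k+b^k$. The first two lines of \eqref{eq:H} become
\begin{equation}\label{eq:avg}
x^{k+1}=x^k-E_s(2z^k+u^k+r^k)+b^{k+1}-b^k,\qquad x^0=b^0 .
\end{equation}
The whole protocol is then a fixed, continuous, piecewise linear map.

\begin{corollary}\label{cor:track}
Let $\mathcal{G}$ be connected, $\lambda_{\max}\le1/4$ and $\norm{b^{k+1}-b^k}_2\le\Delta$ for all $k$. Then
\[
\norm{x^K-\mathbf{1}\otimes b^K_{\rm av}}_2\le Ce^{-cK\sqrt\lambda}\,\norm{b^0-\mathbf{1}\otimes b^0_{\rm av}}_2+\frac{C\Delta}{\sqrt\lambda}.
\]
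In particular, with the weights \eqref{eq:metropolis}, fixed values are averaged to relative accuracy $\epsilon\le1/2$ in $\mathcal{O}(N\ln(1/\epsilon))$ rounds on every connected graph.
\end{corollary}

\begin{proof}
We have $x^k_{\rm av}=b^k_{\rm av}$, and subtracting this mean from $x^k$ does not change $z$, $u$ or $r$. After doing so, \eqref{eq:avg} is \eqref{eq:im} with $f=0$, $p=x$ and $p^\star=x^\star=0$, except that a term $\xi^k\in\mathcal{P}$ with $\norm{\xi^k}_2\le\Delta$ is added to the momentum update.

This adds $\ip{\xi^k}{x^{k+1}}\le\Delta\sqrt{2V^{k+1}}$ to the right side of Lemma~\ref{lem:energy}. So $\sqrt{V^k}$ grows by at most $\sqrt2\Delta$ per round. Lemma~\ref{lem:slider} is unchanged. Lemma~\ref{lem:window} uses the momentum update only in \eqref{eq:impulse} and \eqref{eq:virial}. By \eqref{eq:dagger}, these gain terms of size at most $T\Delta\norm{u^l}_2/\sqrt\lambda$ and $T\Delta U/\sqrt\lambda$. So that lemma holds with $\bar R$ increased by $T\Delta/(2\sqrt\lambda)$.

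Let $T=\lceil100/\sqrt\lambda\rceil$, $\eta=2T\Delta$ and $\nu=\sqrt{V^k}+\eta$. On the window from $k$ to $k+T$ we have $V^j\le\nu^2$, and the added terms $\Delta\sqrt{2V^{j+1}}$ sum to at most $\eta\nu$. Hence $D\le V^k-V^{k+T}+\eta\nu$ and $V^{k+T}\le V^j+\eta\nu$. The increased radius is at most $2\nu/\sqrt\lambda$. Lemma~\ref{lem:window} now gives
\[
211V^{k+T}\le210V^k+211\eta\nu+\tfrac18\nu^2\le210V^k+\tfrac14\nu^2+C\eta^2\le210.5\,V^k+C\eta^2 .
\]
Iterating this inequality, and using $V^j\le\nu^2$ inside each window, proves the bound. The last claim follows from $\lambda\ge1/(48N^2)$.
\end{proof}

\subsection{The probability simplex}

Let $\mathcal{X}_0$ be the simplex and $\psi_0$ the negative entropy. Let $\mathrm{KL}$ denote the relative entropy. If the costs are finite on $\RR^n$, then $x^\star$ and all iterates have positive entries. Let $\tau$ be the smallest entry of $x^\star$.

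\begin{corollary}\label{cor:simplex}
In this setting, let Assumption~\ref{asp} hold, and let every $f_i$ be $(L,M)$-regular for the Euclidean norm. For $0<\epsilon<V^0$, the iterates of \eqref{eq:im} satisfy $\sum_i\mathrm{KL}(x_i^\star\,\|\,x_i^K)\le\epsilon$ whenever
\[
K\ge\frac{C}{\sqrt\lambda}\Big(\sqrt{L+1/\tau}\,\ln\frac{2V^0}{\epsilon}+\frac{\sqrt{V^0}}{\tau}+M\sqrt{\frac N\epsilon}\Big).
\]
\end{corollary}

\begin{proof}
Take $p\in\mathcal{P}$ and define $x$, $g$, $g^\star$ and $\zeta_i$ as for Corollary~\ref{cor:euclid}. The optimality conditions now give $\Pi(p-p^\star)=\Pi(t+g-g^\star)$, where $t=\ln x-\ln x^\star$, and
\[
\Phi(p)=\sum_i\mathrm{KL}(x_i^\star\,\|\,x_i)+\sum_i\zeta_i .
\]
Put $\theta(a)=e^a-1-a$. Then $\mathrm{KL}(x_i^\star\,\|\,x_i)=\sum_jx_i^\star[j]\,\theta(t_i[j])$. We also have $|a|\le\sqrt{2\theta(a)}+\theta(a)$. For $a\ge0$ this follows from $\theta(a)\ge a^2/2$. For $a<0$ it is equivalent to $(1-e^a)^2\le2\theta(a)$, which follows by differentiation.

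So $\Phi(p)\le v$ implies $\norm{t}_2\le\sqrt{2v/\tau}+v/\tau$. With \eqref{eq:gdiff} and \eqref{eq:dagger},
\[
R(v)\le\big(\sqrt{2v/\tau}+v/\tau+\sqrt{2Lv}+M\sqrt N\big)/\sqrt\lambda .
\]
Sum the halving times of Theorem~\ref{thm:im} over dyadic levels.
\end{proof}

For $f_i=-\ip{\ln b_i}{\cdot}$, the solution is the normalized geometric mean of the positive distributions $b_i$. Here $L=M=0$, the subproblem has a closed form, and the last iterate converges geometrically with exponent proportional to $\sqrt{\lambda\tau}$.

\subsection{Comparison with linear protocols}

Setting $r\equiv0$ in \eqref{eq:avg}, with fixed $b$, gives the scheme of \cite{yam} with zero cost, unit step and damping constants $2s$. Its slowest mode evolves by a $2\times2$ matrix with trace $2-3\lambda$ and determinant $1-2\lambda$. The eigenvalues are complex with modulus $\sqrt{1-2\lambda}$, so the rate is diffusive. The speed-up in Corollary~\ref{cor:track} is therefore due to the slider. See \cite{as} for a general obstruction of this kind for stationary linear methods.

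Time-varying coefficients and unlimited memory do not remove the obstruction. On a cycle, a linear protocol that treats all nodes alike and does not know $N$ produces a convolution with coefficients independent of $N$. This covers every schedule of steps, momenta and restarts that is fixed in advance.

\begin{theorem}\label{thm:linear}
For $K\ge1$, let $(\alpha_{K,j})_{|j|\le K}$ be real numbers with sum $1$. On the cycle $\mathbb{Z}/N\mathbb{Z}$, put $x_i^K=\sum_j\alpha_{K,j}\,b_{i+j}$. There are no constants $c_0,C_0>0$ such that
\[
\norm{x^K-b_{\rm av}\mathbf{1}}_2\le C_0\,e^{-c_0K/N}\,\norm{b-b_{\rm av}\mathbf{1}}_2
\]
for all $N\ge3$, $K\ge1$ and $b\in\RR^N$.
\end{theorem}

\begin{proof}
The argument is the classical obstruction to fast decreasing polynomials \cite{it}. Suppose such constants exist, and let $P_K(\omega)=\sum_j\alpha_{K,j}e^{\mathrm{i}j\omega}$. Testing the real and imaginary parts of the Fourier modes gives
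\[
|P_K(2\pi l/N)|\le C_0e^{-c_0K/N}\qquad\text{for }0<l<N .
\]
These frequencies are dense modulo $2\pi$, so $|P_K|\le C_0$ on $\RR$. By the maximum principle, the entire functions $\varphi_K(w)=P_K(w/K)$ satisfy $|\varphi_K(w)|\le C_0e^{|\operatorname{Im}w|}$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $\varphi$ with the same bound and with $\varphi(0)=1$.

For $t>0$, take $l=1$ and $N=\lceil2\pi K/t\rceil$. In the limit we get $|\varphi(t)|\le C_0e^{-c_0t/(2\pi)}$, and hence
\[
\int_\RR\frac{\ln|\varphi(t)|}{1+t^2}\,dt=-\infty .
\]
But $e^{\mathrm{i}w}\varphi(w)$ is bounded and analytic in the upper half-plane, continuous up to the boundary, and not identically zero. For every such function this logarithmic integral is finite \cite{koosis}, a contradiction.
\end{proof}

By Corollary~\ref{cor:track}, the hysteretic network satisfies exactly the estimate that Theorem~\ref{thm:linear} rules out.

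\section{Conclusions}\label{sec:conclusion}

One clipping operation per edge turns a mass-spring-damper network into an accelerated algorithm that needs no spectral information. The same time-invariant law attains the optimal number of rounds for smooth strongly convex costs and for Lipschitz convex costs, and it applies to any strongly convex mirror map.

Some limitations remain. The nodes need a lower bound on the strong convexity modulus, or the ratio $\epsilon/\rho^2$ in Corollary~\ref{cor:lip}, and the algorithms have no stopping test. For smooth costs, the explicit version is shown to be optimal only when $\kappa=\mathcal{O}(\chi)$. The general bound uses the radius of a dual sublevel set, which on the simplex introduces a dependence on $\tau$ that we do not claim is optimal. The absolute constants are large and were not optimized, and we report no numerical experiments. Asynchronous, directed and time-varying networks are left open.

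\end{document}
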